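# THE OPTIMAL MARGIN DISTRIBUTION OF A RELU NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The optimal margin distribution network is trained to place its gradient-normalized margins in a band $(r-\theta,r+\theta)$. We ask how narrow this band can be. Suppose that the inputs carry Gaussian noise of standard deviation $\sigma$. For a binary ReLU network with hidden widths $\rho_1,\dots,\rho_L$, put $P=\prod_i(\rho_i+1)$. We prove that no choice of weights puts more mass in the band than a Gaussian with mean $r$ and standard deviation $(1-o(1))\sigma/P$ does. The error term is $O(\rho_1^{-1/2})$, uniformly in the depth, the other widths, the input dimension and the band. Networks with skip connections attain the bound, including its leading constant. As consequences, we determine the least margin variance up to an asymptotic factor $\pi^2/6$, and we find the asymptotically exact maximum Gaussian surface area of a ReLU classifier. Without biases, the relative width of the band has a floor that no depth can lower.

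## 1 INTRODUCTION

Margins have long been used to explain why classifiers generalize. Schapire et al. (1998) applied them to boosting, and Gao & Zhou (2013) gave bounds that involve their mean and variance. Zhang & Zhou (2016) turned this into a linear method that penalizes deviations on both sides of a target margin. For deep networks, Elsayed et al. (2018) divide the score gap by the norm of its input gradient, and Jiang et al. (2019) find that the distribution of such margins predicts the generalization gap.

The optimal margin distribution network (ODN) of Lyu et al. (2018) joins these two lines. It asks the gradient-normalized margins to lie within $\theta$ of a value $r$, and its analysis favors small $\theta$. This leaves a question that, to our knowledge, has not been asked: *which values of $\theta$ can a given architecture achieve?* The question needs both ingredients of ODN. A one-sided loss does not ask for concentration. An unnormalized margin can be made constant on almost all correctly classified points by clipping the score.

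On each linear region of a ReLU network, the normalized margin is the signed distance to a hyperplane. The points of that region whose margin is in the band therefore lie in a *plank*, the set between two parallel hyperplanes, of width $2\theta$. Bang (1951) determined when planks can cover a convex body, and Bezdek & Bezdek (1995) solved a related problem on the inradius left by successive cuts. Recently, Bakaev & Polyanskii (2026) proved that planks of a given total width cover the most volume of a ball when they form one central plank. Applied directly to a network, their theorem charges one plank to every linear region. There can be $2^{\rho_1+\dots+\rho_L}$ regions.

In this paper, we show that the right charge is only $P=\prod_i(\rho_i+1)$, the largest number of linear pieces along a *line* (Serra et al., 2018). For one hidden layer, this replaces $2^\rho$ by $\rho+1$. We apply the volume-preserving map of Bakaev & Polyanskii recursively through the layers. We then show that the freedom of later layers to choose a new direction in each region contributes only a lower-order term. The folding constructions of Montúfar et al. (2014) and Telgarsky (2016), suitably adapted, give matching networks.

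The result also yields a sharp bound on Gaussian surface area. Kane (2011) proved the optimal bound $D/\sqrt{2\pi}$ for polynomial threshold functions of degree $D$ by counting crossings along random ellipses. For a network, the same count pays $2\rho_i+1$ per layer, since a hyperplane can cut an arc twice, and so loses a factor exponential in the depth. We obtain $(1+o(1))P/\sqrt{2\pi}$ at every depth.

## 2 MARGIN DISTRIBUTION LOSS ON NOISY DATA

Consider inputs $x\in\mathbb R^n$ and $k\ge2$ classes. A *network* has hidden layers of widths $\rho_1,\dots,\rho_L\ge1$. Each neuron applies $t\mapsto t_+=\max(t,0)$ to an affine function of $x$ and of the neurons in earlier layers. The scores $f_1,\dots,f_k$ are affine functions of $x$ and of all the neurons. Thus skip connections are allowed, and the weights are unrestricted. A network is *plain* if each layer, including the output, reads only the preceding layer.

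As in ODN, define the score gap, the margin and the margin distribution loss by

$$g_y=f_y-\max_{i\ne y}f_i,\qquad \gamma(x,y)=\frac{g_y(x)}{\|\nabla g_y(x)\|},\qquad L_{r,\theta}(f)=\Pr\big[\,|\gamma(x,y)-r|\ge\theta\,\big].$$

The norm is Euclidean, and the gradient exists almost everywhere. Where it vanishes we set $\gamma=+\infty$, so that the point lies in no band. We do not add the small constant that implementations put in the denominator.

ODN assumes $r>\theta>0$. We assume this when $k\ge3$, and allow any real $r$ and any $\theta>0$ when $k=2$. Put $\kappa=1$ if $k=2$ and $\kappa=2$ otherwise, and write

$$P_i=\prod_{j\le i}(\rho_j+1),\qquad P=P_L,\qquad N_i=\sum_{j\le i}\rho_j,\qquad Q(s)=\Pr[\,|Z|\ge s\,],\quad Z\sim\mathcal N(0,1).$$

Some assumption on the data is necessary, since a linear classifier has constant margin on two parallel hyperplanes.

**Definition 1.** *(Smooth Data). A distribution is $\sigma$-smooth if $x=\xi+\sigma G$, where $(\xi,y)$ is arbitrary and $G\sim\mathcal N(0,I_n)$ is independent of $(\xi,y)$.*

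This includes every data set augmented with Gaussian noise. It also includes classes that are Gaussian mixtures with covariances at least $\sigma^2I$.

## 3 ANALYSIS

To bound the loss from below, we move almost every point of $\mathbb R^n$ out of the band without compressing volume.

**Definition 2.** *(Shift). A shift is an injective Borel map $T$ into $\mathbb R^n$, defined outside a null subset of $\mathbb R^n$, such that $T(x)-x$ takes finitely many values.*

Under a density $p$, the image of a shift has probability $\int p(T(x))\,dx$. For a nonempty finite subset $U$ of the unit ball, let $[U]=\operatorname{conv}(U\cup-U)$. Sums of sets are Minkowski sums.

**Lemma 1.** *Fix a network with $L\ge0$ hidden layers and a label $y$. Put $a_i=\kappa\theta P/P_i$. There is a shift $T$ such that $|\gamma(T(x),y)-r|\ge\theta$ and*

$$T(x)-x\ \in\ \sum_{i=1}^L\sum_{j=1}^{\rho_i}a_i[U_{ij}]\ +\ a_L[U_*],\tag{1}$$

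*where $|U_{ij}|\le2^{N_{i-1}}$ and $|U_*|\le(k-1)2^{N_L}$. In particular, $\|T(x)-x\|\le a_0=\kappa\theta P$.*

The first layer accounts for all but a fraction $1/(\rho_1+1)$ of the length $a_0$, and each of its neurons uses only one direction. Later neurons use exponentially many directions. The next lemma shows that $M$ directions cost only a factor of order $\sqrt{\ln M}$. Let $\varphi$ be the standard Gaussian density on $\mathbb R^n$. Put $b(1)=1$, and $b(M)=\sqrt{5\ln(2M)}$ for $M\ge2$.

**Lemma 2.** *If $V=\sum_l t_l[U_l]$ is a finite sum with $t_l>0$, then*

$$\int\min_{v\in V}\varphi(x+v)\,dx\ \ge\ Q\Big(\sum_l t_l\,b(|U_l|)\Big).$$

The two lemmas give our main result. All statements of this section are proved in Appendix A.

**Theorem 1.** *(Margin Distribution Bound). For every $\sigma$-smooth distribution and every network with $L\ge1$,*

$$L_{r,\theta}(f)\ \ge\ Q\Big(\frac{P_+\theta}{\sigma}\Big),\qquad P_+=\kappa\left[\Big(1+\frac7{\sqrt{\rho_1}}\Big)P+\sqrt{5\ln(k-1)}\right].$$

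*For $k=2$, it follows that $\mathbb E(\gamma-r)^2\ge\sigma^2/P_+^2$ for every $r$.*

**Remark.** *For $k=2$, the theorem says that $|\gamma-r|$ stochastically dominates $\sigma|Z|/P_+$. For $k\ge3$, the maximum over rival classes can split each linear region into $k-1$ parts. This costs only a factor of two and an additive term of order $\sqrt{\ln k}$.*

Letting the band shrink to zero gives the area of the decision boundary. By Gaussian surface area we mean the perimeter in the sense of De Giorgi, weighted by $\varphi$.

**Corollary 1.** *Fix the widths. The supremum of the Gaussian surface area of $\{f_1>f_2\}$ over binary networks lies between $P/\sqrt{2\pi}$ and $(1+7/\sqrt{\rho_1})P/\sqrt{2\pi}$, in every dimension.*

For plain networks, Gaussian noise is not needed to obtain the order of magnitude.

**Theorem 2.** *(Log-concave Classes). Suppose that each class is a mixture of log-concave distributions with covariance at least $\sigma^2I$. Then every plain network with $L\ge1$ satisfies*

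$$L_{r,\theta}(f)\ge1-48\kappa P\theta/\sigma .$$

The theoretical model of Lyu et al. (2018) is a plain network without biases. Their bound depends on the ratio $(r+\theta)/(r-\theta)$. In that model, this ratio meets a second obstruction, which does not weaken with depth.

**Theorem 3.** *(No Biases). Let $f$ be a plain network without biases whose first weight matrix has rank $d$. For $\sigma$-smooth data and $r>\theta>0$,*

$$\ln\frac{r+\theta}{r-\theta}\ \ge\ \frac{2\,(1-L_{r,\theta}(f))}{\sqrt{2d+\mathbb E\|\xi\|^2/\sigma^2}}.$$

## 4 OPTIMAL NETWORKS

In this section, we compare Theorem 1 with explicit networks. The proofs are in Appendix B.

### 4.1 SETUP

Let $n\ge3$, let $y$ be uniform on $\{\pm1\}$, and let $x=y\mu e_n+\sigma G$ with $\mu>0$. The linear rule $\operatorname{sign}(x_n)$ is Bayes optimal. Its error $\beta=Q(\mu/\sigma)/2$ tends to zero as the classes separate. Assume $\rho_1\ge4$, and put

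$$P_-=\Big(1-\frac4{\rho_1+1}\Big)P .$$

### 4.2 MARGIN DISTRIBUTIONS

**Theorem 4.** *(Optimal Loss and Variance). On these data, for all $r,\theta>0$, the infima over binary networks with the given widths satisfy*

$$Q\Big(\frac{P_+\theta}\sigma\Big)\ \le\ \inf_fL_{r,\theta}(f)\ \le\ Q\Big(\frac{P_-\theta}\sigma\Big)+\beta,\tag{2}$$

$$\frac{\sigma^2}{P_+^2}\ \le\ \inf_f\mathbb E(\gamma-r)^2\ \le\ \frac{\pi^2}6\cdot\frac{\sigma^2}{P_-^2}+4r^2\beta.\tag{3}$$

*The upper bound in (2) has two variants. For plain networks with all $\rho_i\ge2$, it holds with $(\rho_1-2)\prod_{i\ge2}(\rho_i-1)$ in place of $P_-$. For networks with $k\ge4$ scores, on the same data, it holds with $2P_-$ in place of $P_-$.*

The leading constant of Theorem 1 is therefore optimal, uniformly in the depth, for $k=2$ and for every fixed $k\ge4$. It is also optimal for plain binary networks when $\sum_i1/\rho_i\to0$.

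### 4.3 THE ROLE OF DEPTH

**Corollary 2.** *On the same data, suppose $\beta\le1/10$, $r>0$ and $\theta\le\sigma$. The least number of neurons with which a binary network with $L$ hidden layers achieves $L_{r,\theta}\le1/2$ is*

$$\Theta\big(L\,(\sigma/\theta)^{1/L}\big),$$

*with absolute constants, whether or not skip connections are allowed.*

The margin distribution loss thus separates every fixed depth from the next, on a problem whose best classifier is linear. Our optimal networks use two neurons to classify, and all the others to fold coordinates that contain only noise. They work for every $r$, including values far larger than the typical distance to the decision boundary. A narrow band at a large margin therefore need not reflect a better boundary.

## 5 CONCLUSIONS

On noisy data, the narrowest margin distribution of a ReLU network has width of order $\sigma/\prod_i(\rho_i+1)$. For wide first layers and well-separated Gaussian classes, the optimal binary loss is asymptotically a Gaussian tail at exactly this scale. Two gaps remain. We do not know whether Theorem 1 holds with $P_+=P$ for $k=2$ at all widths. We have also located the asymptotic constant of the optimal variance only in $[1,\pi^2/6]$.

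## A PROOFS FOR SECTION 3

**Proof of Lemma 1.**

Since $\rho_ia_i=a_{i-1}-a_i$, the length bound follows from (1). We prove the rest by induction on $L$, omitting $y$ from the notation.

*No hidden layer, $k=2$.* If the affine function $g$ is constant, take the identity and $U_*=\{0\}$. Otherwise $\gamma$ is affine, and its gradient is a unit vector $u$. Take $T(x)=x+\theta\operatorname{sign}(\gamma(x)-r)\,u$ for $\gamma(x)\ne r$, and $U_*=\{u\}$.

*No hidden layer, $k\ge3$.* We move points along outer normals, in the spirit of Nazarov (2003). Write $g=\min_i h_i$ with at most $k-1$ distinct affine functions $h_i$. Let $w_i=\nabla h_i$, and let $u_i=w_i/\|w_i\|$, or $u_i=0$ if $w_i=0$. Let $U_*$ be the set of the $u_i$. Almost every $x$ has a unique minimizing index $i(x)$. Define

$$T(x)=\begin{cases}x-2\theta u_{i(x)}&\text{if }\gamma(x)<r+\theta,\\ x&\text{otherwise.}\end{cases}$$

Discard the null set on which $T(x)$ has no unique minimizing index.

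Suppose that $x$ is moved to $z$, and put $i=i(x)$ and $j=i(z)$. Then

$$h_i(x)-2\theta\|w_j\|\le h_j(x)-2\theta\|w_j\|\le h_j(z)\le h_i(z)=h_i(x)-2\theta\|w_i\|.$$

Hence $\|w_j\|\ge\|w_i\|>0$. Since $r>\theta$,

$$h_j(z)\le h_i(z)<(r-\theta)\|w_i\|\le(r-\theta)\|w_j\|.$$

So the images of moved points have margin below $r-\theta$, while fixed points have margin at least $r+\theta$.

It remains to check injectivity on moved points. Suppose that $T(x)=T(x')$, and now put $i=i(x)$ and $j=i(x')$. Since $(h_i-h_j)(x)\le0\le(h_i-h_j)(x')$,

$$0\ge\langle w_i-w_j,\,x-x'\rangle=2\theta\,(\|w_i\|+\|w_j\|)\,(1-\langle u_i,u_j\rangle).$$

Thus $u_i=u_j$, and so $x=x'$.

*Induction step.* Absorb any first-layer neuron with zero weight vector into the biases, and give it $U_{1j}=\{0\}$. Each remaining first-layer pre-activation is a positive multiple of $\langle u_j,x\rangle-c_j$, with $\|u_j\|=1$. For a sign vector $\varepsilon$, let

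$$C_\varepsilon=\{x:\ \varepsilon_j(\langle u_j,x\rangle-c_j)>0\text{ for all }j\}.$$

Replace each of these neurons by its pre-activation if $\varepsilon_j=1$, and by zero otherwise. This gives a network $f^\varepsilon$ on all of $\mathbb R^n$, with widths $\rho_2,\dots,\rho_L$, that agrees with $f$ on the open set $C_\varepsilon$. By induction it has a shift $T^\varepsilon$, which moves points by at most $a=a_1$.

We now use Bang's choice of signs, in the form given by Bakaev & Polyanskii (2026). Given $x$, let $\varepsilon$ be the first maximizer, in a fixed order, of

$$\Big\|x+a\sum_j\varepsilon_ju_j\Big\|^2-2a\sum_j\varepsilon_jc_j,$$

and put $z=x+a\sum_j\varepsilon_ju_j$. Flipping $\varepsilon_j$ decreases the objective by $4a[\varepsilon_j(\langle u_j,z\rangle-c_j)-a]$. Therefore

$$\varepsilon_j(\langle u_j,z\rangle-c_j)\ge a\quad\text{for all }j.$$

The vector $z-x$ takes finitely many values. So, outside a null set of $x$, these inequalities are strict and $T^\varepsilon(z)$ is defined. Set $T(x)=T^\varepsilon(z)$.

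Since $\|T(x)-z\|\le a$, we have $T(x)\in C_\varepsilon$. The margins of $f$ and $f^\varepsilon$ agree there, so the margin at $T(x)$ is outside the band. The point $T(x)$ determines $\varepsilon$, then $z$, then $x$, so $T$ is injective.

Finally, take $U_{1j}=\{u_j\}$. For each later neuron and for the output, take the union of its direction sets over the at most $2^{\rho_1}$ sign vectors. This gives (1) with the stated sizes. ∎

**Proof of Lemma 2.**

Write $m_V(x)=\min_{v\in V}\varphi(x+v)$ and $D(V)=\int m_V$. We first treat a single summand $t[U]$.

If $U=\{u\}$, the minimum is attained at an endpoint of the segment. Integrating gives $D(t[U])=Q(t\|u\|)\ge Q(t)$.

Let $|U|=M\ge2$. For $v\in t[U]$,

$$\varphi(x+v)\ge\varphi(x)\exp\Big(-t\max_{u\in U}|\langle u,x\rangle|-t^2/2\Big).$$

Jensen's inequality and the standard bound $\mathbb E\max_{u\in U}|\langle u,G\rangle|\le\sqrt{2\ln(2M)}$ give

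$$D(t[U])\ge\exp\big(-t\sqrt{2\ln(2M)}-t^2/2\big).\tag{4}$$

We have $Q(s)\le e^{-s^2/2}$. Also $Q(s)\le e^{-s\sqrt{2/\pi}}$, since $\ln Q$ is concave and has slope $-\sqrt{2/\pi}$ at zero. A weighted geometric mean of the two bounds gives

$$Q(s)\le\exp\Big(-\tfrac45\sqrt{2/\pi}\,s-\tfrac1{10}s^2\Big).$$

At $s=t\,b(M)$ this is at most the right side of (4), because $\frac45\sqrt{10/\pi}>\sqrt2$ and $\ln(2M)>1$.

For several summands, we use a functional form of the Brunn–Minkowski step of Bakaev & Polyanskii. Put $b_l=b(|U_l|)$ and

$$S=\sum_lt_lb_l,\qquad \lambda_l=t_lb_l/S,\qquad V_l=(S/b_l)[U_l].$$

Then $\sum_l\lambda_l=1$, $V=\sum_l\lambda_lV_l$, and $D(V_l)\ge Q(S)$. Since $\varphi$ is log-concave,

$$m_V\Big(\sum_l\lambda_lx_l\Big)\ge\prod_lm_{V_l}(x_l)^{\lambda_l}\quad\text{for all points }x_l.$$

This is the hypothesis of the Prékopa–Leindler inequality. Its conclusion is $D(V)\ge\prod_lD(V_l)^{\lambda_l}\ge Q(S)$. ∎

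**Proof of Theorem 1.**

Condition on $(\xi,y)$, and let $p$ be the density of $\mathcal N(\xi,\sigma^2I)$. Let $T$ be the shift of Lemma 1 and $V$ the set in (1). By Lemma 2, the conditional loss is at least

$$\int p(T(x))\,dx\ \ge\ D(V/\sigma)\ \ge\ Q(S/\sigma),$$

where

$$S=\rho_1a_1+\sum_{i=2}^L\rho_ia_i\,b\big(2^{N_{i-1}}\big)+a_L\,b\big((k-1)2^{N_L}\big).$$

Use $\rho_ia_i\le a_{i-1}$ and $N_i+1\le P_i$ to obtain

$$S\le\kappa\theta\Big[P+\sqrt{5\ln2}\;P\sum_{i=1}^LP_i^{-1/2}+\sqrt{5\ln(k-1)}\Big].$$

Now $P_i\ge2^{i-1}\rho_1$ and $\sqrt{5\ln2}/(1-2^{-1/2})<7$. Hence $S\le P_+\theta$, and averaging over $(\xi,y)$ proves the bound.

For $k=2$ the bound holds for every $\theta>0$, so

$$\mathbb E(\gamma-r)^2=\int_0^\infty2\theta\,L_{r,\theta}(f)\,d\theta\ \ge\ \sigma^2/P_+^2.\qquad∎$$

**Proof of Corollary 1.**

Let $g=f_1-f_2$. Partition $\mathbb R^n$, up to boundaries, into finitely many open polyhedra on which $g$ is affine. For all but finitely many $c$, the set $\{g=c\}$ misses the polyhedra on which $g$ is constant and meets the boundaries in zero area. For such $c$, integrate along the gradient in each polyhedron and apply Fatou's lemma:

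$$\int_{\{g=c\}}\varphi\ \le\ \liminf_{\theta\to0}\frac{\Pr\big[\,|g(G)-c|<\theta\|\nabla g(G)\|\,\big]}{2\theta}\ \le\ \lim_{\theta\to0}\frac{1-Q(P_+\theta)}{2\theta}=\frac{P_+}{\sqrt{2\pi}}.$$

The second inequality is Theorem 1 for $g-c$, with $r=0$ and a constant label. As $c\downarrow0$, the sets $\{g>c\}$ increase to $\{g>0\}$. Lower semicontinuity of perimeter gives the upper bound.

For the lower bound, take $g$ to be the zigzag $s$ of Appendix B with $m_i=\rho_i$. It changes sign on $P$ parallel hyperplanes within distance $P\theta$ of the origin. Let $\theta\to0$. ∎

**Proof of Theorem 2.**

Fix a label and one mixture component. Project onto the row space of the first weight matrix, whose dimension is $d\le\rho_1$. This preserves the margins, log-concavity and the covariance bound. If $d=0$, the loss is one. Otherwise translate so that the projected vector $X$, with density $p$, has mean zero.

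We use three known facts about log-concave densities.

1. A one-dimensional density with variance at least $\sigma^2$ is at most $1/\sigma$ (Lovász & Vempala, 2007).
2. A halfspace containing the mean has mass at least $1/e$ (Lovász & Vempala, 2007).
3. $\mathbb E\ln(\sup p/p(X))\le d$ (Bobkov & Madiman, 2011).

By fact 3 and Markov's inequality, the convex set $H=\{p\ge e^{-10d}\sup p\}$ has mass at least $0.9$. It contains the ball of radius $\sigma/4$ about the origin. Otherwise, by facts 1 and 2, some open halfspace disjoint from $H$ would have mass at least $1/e-1/4>0.1$.

Put $a=a_1$ and $t=4a/\sigma$. We show that the loss is at least $1-12\rho_1t$, which implies the theorem. We may assume $t\le1/2$. For $\|v\|\le a$ we have $v/t\in H$, so

$$p(x+v)\ge p\Big(\frac x{1-t}\Big)^{1-t}p\Big(\frac vt\Big)^t\ge e^{-10dt}\,p\Big(\frac x{1-t}\Big).$$

Let $\Omega$ be the set of points at distance more than $a$ from every first-layer hyperplane. On each $\Omega\cap C_\varepsilon$, apply the shift $T^\varepsilon$ from the proof of Lemma 1. The image stays in $C_\varepsilon$. The combined map is therefore injective, and its image has margins outside the band. So the loss is at least

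$$e^{-10dt}\int_\Omega p\Big(\frac x{1-t}\Big)dx=e^{-10dt}(1-t)^d\,\Pr[(1-t)X\in\Omega].$$

By fact 1 and a union bound, the last probability is at least $1-2\rho_1a/((1-t)\sigma)\ge1-\rho_1t$. The product is thus at least $1-11dt-\rho_1t\ge1-12\rho_1t$. ∎

**Proof of Theorem 3.**

Condition on $(\xi,y)$ and project onto the row space of the first weight matrix. This gives $X=\xi'+\sigma G$ in $\mathbb R^d$, with $\|\xi'\|\le\|\xi\|$. Without biases, $\gamma(\lambda x)=\lambda\gamma(x)$ for $\lambda>0$. Taking $\lambda=(r+\theta)/(r-\theta)$, we get

$$\Pr[\,|\gamma(X)-r|<\theta\,]\le\Pr[\gamma(\lambda X)\ge r+\theta]-\Pr[\gamma(X)\ge r+\theta]\le d_{\mathrm{TV}}(\lambda X,X).$$

Let $p_s$ be the density of $e^sX$. Differentiation and a change of variables give, for every $s$,

$$\|\partial_sp_s\|_1=\mathbb E\,\Big|\,\|G\|^2-d+\langle\xi',G\rangle/\sigma\Big|\le\sqrt{2d+\|\xi\|^2/\sigma^2}.$$

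Integrating over $0\le s\le\ln\lambda$ bounds the total variation distance by $\frac12\sqrt{2d+\|\xi\|^2/\sigma^2}\,\ln\lambda$. Average over $(\xi,y)$ and apply Jensen's inequality. ∎

## B PROOFS FOR SECTION 4

**Proof of Theorem 4.**

The lower bounds are Theorem 1. For the upper bounds, two first-layer neurons compute

$$q(x)=(Mx_n+1)_+-(Mx_n-1)_+-1.$$

On the event $E=\{yx_n>1/M\}$, we have $q=y$ and $\nabla q=0$. Moreover, $\Pr[E]\to1-\beta$ as $M\to\infty$.

The other neurons will compute a function $s(x_1,x_2)$ with $\|\nabla s\|=1$ almost everywhere. We take the score difference $f_{+1}-f_{-1}=rq+s$, so that

$$\gamma=r+ys\quad\text{on }E.\tag{5}$$

*The zigzag.* The function

$$\Lambda_{m,h}(t)=t+2\sum_{j=1}^m(-1)^j(t-jh)_+$$

uses $m$ neurons and a skip connection. It has slopes $\pm1$, and it maps each interval $[jh,(j+1)h]$, $0\le j\le m$, onto $[0,h]$. Given $m_1,\dots,m_L$, put $P'=\prod_i(m_i+1)$ and $h_i=2\theta\prod_{j>i}(m_j+1)$. Define

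$$t_0=x_1+P'\theta,\qquad t_i=\Lambda_{m_i,h_i}(t_{i-1}),\qquad s=t_L-\theta.$$

On the slab $|x_1|<P'\theta$, the function $s$ has $P'$ linear pieces, each running between $-\theta$ and $\theta$. By (5), the loss is at most $Q(P'\theta/\sigma)+\Pr[E^c]$. Choose $m_1=\rho_1-2$ and $m_i=\rho_i$ for $i\ge2$. Then $P'\ge P_-$, which proves (2).

For a plain network, spend one neuron in layer $i$ on $(t_{i-1})_+$, which equals $t_{i-1}$ on the slab. In each layer after the first, spend another on $q+1\ge0$. This leaves $m_1=\rho_1-3$ and $m_i=\rho_i-2$, as claimed.

For $k\ge4$, build $s$ with $2\theta$ in place of $\theta$. Give the two labels of the data the scores $\pm(r+\theta)q$. Give two other labels the scores $\pm s$, and any remaining labels the score $-1$. On $E$ the margin is $r+\theta-|s|$, which is in the band for almost every $x$ with $|x_1|<2P'\theta$.

*The fan.* To prove (3), we fold the angle in the $(x_1,x_2)$-plane. Let $m\ge2$ be the largest even integer not exceeding $\rho_1-2$. Consider the lines through the origin at angles $j\pi/m$, $0\le j<m$, with unit normals $u_j$. Reflections in these lines fold the plane onto a wedge of angle $\pi/m$. The folding map is continuous, and it is an orthogonal linear map on each of the $2m$ sectors. It is even, because the reflection group contains $-I$ when $m$ is even.

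An even continuous function that is linear on each sector is determined by its values on $m$ boundary rays. So these functions form a space of dimension at most $m$. The $m$ functions $|\langle u_j,x\rangle|$ belong to this space, and they are linearly independent because their kinks lie on different lines. Hence they span it. Since $|t|=2t_+-t$, the first layer can compute the folding map.

Each layer $i\ge2$ divides the current wedge into $\rho_i+1$ equal wedges and folds them onto the first by successive reflections. Across a crease, the two linear pieces differ by a fixed vector times the linear form that defines the crease. The current wedge has angle at most $\pi/2$, so the line of a crease meets it only in that crease. The fold is therefore a linear map plus $\rho_i$ ReLU terms, and layer $i$ can compute it.

The composition $F$ maps the plane onto a wedge of angle

$$\alpha=\frac{\pi}{m\prod_{i\ge2}(\rho_i+1)}\le\frac\pi{P_-}.$$

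Let $s$ be the signed distance from $F(x_1,x_2)$ to the bisector of this wedge. Then $\|\nabla s\|=1$ almost everywhere. Under the data distribution, $s=R\sin\psi$, where $\mathbb ER^2=2\sigma^2$ and $\psi$ is independent of $R$ and uniform on $[-\alpha/2,\alpha/2]$. Thus

$$\mathbb Es^2\le2\sigma^2\cdot\frac{\alpha^2}{12}\le\frac{\pi^2\sigma^2}{6P_-^2}.$$

As $M\to\infty$, the margin tends almost surely to $r\operatorname{sign}(yx_n)+ys$, and $|\gamma|\le r+|s|$ throughout. The label $y$ has mean zero and is independent of $(yx_n,s)$. Dominated convergence therefore gives $\mathbb E(\gamma-r)^2\to\mathbb Es^2+4r^2\beta$, which proves (3). ∎

**Proof of Corollary 2.**

Suppose that a network with $N$ neurons has loss at most $1/2$. Since $P_+\le8P$ and $Q(2/3)>1/2$, Theorem 1 gives $P\ge\sigma/(12\theta)$. By the inequality of arithmetic and geometric means,

$$2N\ge N+L\ge LP^{1/L}\ge\tfrac1{12}L(\sigma/\theta)^{1/L}.$$

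Conversely, take every width equal to $\lceil(\sigma/\theta)^{1/L}\rceil+3$. By Theorem 4, the infimum of the loss over plain networks is at most $Q(1)+\beta<1/2$. These networks have at most $5L(\sigma/\theta)^{1/L}$ neurons. ∎
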